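# Worst-Case Privacy from Average-Case Privacy, and Private Optimization Beyond Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum spanning tree with $k$ edges can be released privately with error $\tilde O(k^{3/2})$ times the sensitivity of a weight. The general-purpose exponential mechanism has error $\tilde O(k^2)$, although on typical data it is often private with far less noise. We ask what it costs to turn privacy on typical data into differential privacy.

Our main result takes any algorithm on $n$ records that is $(1,\frac1{10n})$-private *on average over i.i.d. data*. It produces an algorithm with a similar output distribution that is $(\varepsilon,\delta)$-differentially private on *all* data and uses $O(n\log(1/\delta)/\varepsilon)$ records. This is optimal up to a constant factor. The previous general transformation needed quadratically many records, even when it started from worst-case privacy.

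The construction also shows that tracing (fingerprinting) attacks are a complete lower bound method for approximate differential privacy, up to a factor $O(\log(1/\delta)/\varepsilon)$. As an application, we obtain the $\tilde O(k^{3/2})$ bound for *every* combinatorial problem with solutions of size $k$, when the records are subgaussian or are Gaussian with arbitrary unknown correlations. Our algorithms are not computationally efficient.

## 1 Introduction

Pagh and Retschmeier [18] study the release of a minimum spanning tree (MST) when the graph is public and one individual can change every edge weight by $\Delta_\infty$. Such weights arise by averaging individual records, for example trips in a transport network. For a tree with $k$ edges, their algorithm has error $\tilde O(k^{3/2}\Delta_\infty)$. The analysis composes $k$ greedy choices, so it does not apply to tours, Steiner trees, or other problems without an exact greedy algorithm.

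We consider an arbitrary public family $\mathcal F$ of subsets of $m$ edges, each of size at most $k$. The exponential mechanism applies to any such family. It is calibrated to a record that changes the weight of a solution by $k\Delta_\infty$. If the coordinates of a record are independent, replacing it typically changes this weight by only $\sqrt k\,\Delta_\infty$. Calibrating to the typical change would give error $\tilde O(k^{3/2}\Delta_\infty)$ for every family, but privacy would then depend on an assumption about the data.

This leads to a question that is not specific to optimization. Suppose an algorithm is private only on average, and only with a weak parameter $\delta\approx 1/n$. How many more records does it take to solve the same task with worst-case privacy and negligible $\delta$?

### 1.1 Previous Work

Table 1 lists bounds for private optimization. Under pure privacy, the exponential mechanism is optimal already for spanning trees [12]. See [13] for recent lower bounds under $\ell_1$ neighbors.

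| Family | Reference | Assumption for accuracy | Error |
|---|---|---|---|
| Spanning trees | Pinot [20], Pagh et al. [18, 19] | none | $\tilde\Theta(k^{3/2})$ |
| Any | Input noise, as in Sealfon [21] | none | $\tilde O(k\sqrt m)$ |
| Any | Exponential mechanism [16] | none | $\tilde O(k^2)$ |
| Any | **Theorem 1.3** | subgaussian or Gaussian records | $\tilde O(k^{3/2})$ + sampling error |

*Table 1: Error in units of $\Delta_\infty$ (in the last row, $1/N$ for $N$ records). Here $\varepsilon$ is constant and logarithmic factors are hidden. All rows are private on all inputs.*

General methods for strengthening a privacy guarantee fall into two groups.

- *Amplification* methods start from a weak guarantee. Bun et al. [4] convert an algorithm with inverse-polynomial $\delta$ into one with arbitrary $\delta$ by passing through replicability. This squares the number of records. Blanc, Pires and Pitassi [2] show that every privacy notion satisfying certain axioms is equivalent to differential privacy up to polynomial factors.
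- *Extension* methods start from a guarantee on well-behaved inputs. They require pure privacy on those inputs [3], a very small $\delta$ on all nearby subsets of the data [9], or outputs that can be aggregated [17].

Tracing attacks are a main tool for lower bounds under approximate privacy [6, 7]. Other lower bounds use packing or Ramsey theory [1]. We are not aware of an earlier near-tight converse showing that tracing always suffices.

### 1.2 Our Contributions

Throughout, $0<\varepsilon\le1$, $0<\delta<1$, and
$$R=2\lceil\ln(2/\delta)/\varepsilon\rceil .$$
An algorithm is *private on average* for a distribution $P$ if the privacy inequality holds when both the dataset and the replacement record are drawn from $P$ (Definition 2.1).

**Theorem 1.1.** *Let $A$ be any algorithm on $n$ records, let $\varepsilon_0\ge0$ and $\gamma>0$, and let $N\ge n+e^{\varepsilon_0}nR/\gamma$. There is an $(\varepsilon,\delta)$-DP algorithm $A'$ on $N$ records with the following property. For every $P$ for which $A$ is $(\varepsilon_0,\delta_0)$-private on average,*
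$$d_{\rm TV}\big(A'(P^N),\,A(P^n)\big)\le n\delta_0+\gamma .$$

In particular, for every statistical task, reducing $\delta$ from $\frac1{10n}$ to any value costs a factor $O(\log(1/\delta)/\varepsilon)$ in the number of records. Appendix A.1 shows that this factor is optimal, and that no such theorem holds for $\delta_0=1/n$.

Our second result concerns lower bounds. In a *tracing attack*, an algorithm runs on $n$ records sampled from a population of $N$. The attacker sees the population and the output, and names at most $R$ suspects.

**Theorem 1.2.** *Consider a statistical task with finite record and output sets. Suppose no $(\varepsilon,\delta)$-DP algorithm on $N$ records solves it with failure probability at most $\beta$. Then for each $n\le N$ there is one randomized attack against all algorithms on $n$ records: with probability more than $\beta$, the output is wrong or some suspect belongs to the sample.*

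*If $n\le\beta N/(12R)$, this attack rules out $(1,\frac\beta{4n})$-DP algorithms on $n$ records with failure probability at most $\beta/2$.*

So for constant $\beta$, every lower bound can be recovered by tracing, up to a factor $O(R)$.

Finally we return to optimization. A record is a vector $z\in\mathbb R^m$ whose unknown mean $w$ is the weight vector. We consider two models.

- **(a)** The records are *subgaussian*: $\mathbb E\,e^{\langle u,z-w\rangle}\le e^{\|u\|_2^2/2}$ for all $u$. This includes independent coordinates in $[-1,1]$.
- **(b)** The records are *Gaussian*, with variances at most $1$ and arbitrary unknown correlations.

**Theorem 1.3.** *Let $\mathcal F$ be any nonempty family of subsets of $[m]$ of size at most $k$, and let $N\ge CR$ for a large absolute constant $C$. For each model there is an algorithm on $N$ records that is $(\varepsilon,\delta)$-DP on all inputs. On i.i.d. records from the model, with probability at least $9/10$ it returns $X\in\mathcal F$ with*
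$$w(X)-\min_{x\in\mathcal F}w(x)\le\tilde O\!\left(\frac{k^{3/2}R}{N}+k\sqrt{\frac RN}\right),$$
*where $\tilde O$ hides factors polylogarithmic in $m$ and $N$.*

For averages of bounded records, $\Delta_\infty=\Theta(1/N)$. The first term is therefore the MST bound, up to logarithmic factors. The second term is sampling error, and it is the smaller one when $N\le kR$. For error $k/10$, it suffices to have $\tilde O(R\sqrt k)$ records. Appendix A.2 shows that $\Omega(\sqrt k)$ records are necessary in both models.

**Technical Overview.** We run $A$ on a random subsample. For each output $x$, we ask how much of its probability remains after deleting the $r$ records that matter most for $x$. A changed record can be deleted along with the others, so changing one record has the effect of changing $r$ by at most one. Choosing $r$ at random therefore gives privacy, whatever $A$ is.

The probability lost in this way is exactly the success probability of the best attacker who names $r$ suspects. That attacker only has to fail with constant probability, which is why a weak average-case guarantee is enough.

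Hiding a record by randomly shifting the number of deletions is the idea of the shifted inverse mechanism of Fang, Dong and Yi [8]. It has been used to evaluate black-box statistics privately [15, 22]. We apply it to every output probability of a subsampled algorithm at once, with a different deleted set for each output.

**Limitations and Broader Impact.** The transformation needs the output probabilities of $A$ on all subsamples, so it takes exponential time in general. The accuracy claim in Theorem 1.3 needs one of the two data models. We do not obtain $k^{3/2}$ for arbitrary weights. Our results do not say that an algorithm that is private on average is itself safe to use.

## 2 Preliminaries

Two datasets are *neighbors* if they differ in one record. An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(D)\in B]\le e^\varepsilon\Pr[A(D')\in B]+\delta$ for all neighbors $D,D'$ and all events $B$. Outputs lie in a countable set $\mathcal X$, and $\bot\notin\mathcal X$ denotes failure.

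A *statistical task* is a class of distributions $P$, each with a set $G(P)\subseteq\mathcal X$ of correct outputs. An algorithm solves it with failure probability at most $\beta$ if, for every $P$ in the class, its output on i.i.d. records from $P$ lies in $G(P)$ with probability at least $1-\beta$.

The next definition is a variant of random differential privacy [11].

**Definition 2.1 (Privacy on average).** Let $Z\sim P^n$ and $Z'\sim P$ be independent, and let $Z^{(j)}$ be $Z$ with its $j$th record replaced by $Z'$. An algorithm $A$ is *$(\varepsilon_0,\delta_0)$-private on average for $P$* if, for all $j$ and all events $B$,
$$\Pr[(Z,Z',A(Z))\in B]\le e^{\varepsilon_0}\Pr[(Z,Z',A(Z^{(j)}))\in B]+\delta_0 .$$

An $(\varepsilon_0,\delta_0)$-DP algorithm has this property for every $P$.

**Definition 2.2 (Tracing).** Let $D$ have $N$ records. Let $K=(K_1,\dots,K_n)$ be a uniformly random tuple of distinct indices in $[N]$, and let $D_K$ be the corresponding subsample. A *tracer* $T$ maps $(D,x)$ to a set of at most $R$ indices. The *traceability* of $A$ on $D$ is
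$$\operatorname{tr}(A,D)=\max_T\ \Pr\big[T(D,A(D_K))\cap K\ne\emptyset\big].$$

## 3 Releasing What Cannot Be Traced

### 3.1 The Mechanism

> **Algorithm 1: Wrap$(A)$**
>
> **Parameters:** $\varepsilon,\delta$. **Input:** a dataset $D$ of $N\ge n$ records.
>
> 1. Draw $r\in\{0,\dots,R\}$ with probability $\pi(r)\propto e^{-\varepsilon|r-R/2|}$.
> 2. Run $A$ on a random subsample of $n$ records, and let $x$ be its output.
> 3. Release $x$ with probability $\min_{|I|\le r}\Pr[K\cap I=\emptyset\mid A(D_K)=x]$. Otherwise release $\bot$.

In step 3, $I$ ranges over subsets of $[N]$. The probability is over $K$ and the coins of $A$, with $D$ fixed.

**Lemma 3.1.** *For every algorithm $A$, the algorithm $A'=\mathrm{Wrap}(A)$ is $(\varepsilon,\delta)$-DP. For all $D$ and all $x\in\mathcal X$,*
$$\Pr[A'(D)=x]\le\Pr[A(D_K)=x]\qquad\text{and}\qquad\Pr[A'(D)=\bot]\le\operatorname{tr}(A,D).$$

*Proof.* Define
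$$\nu_{D,I}(x)=\Pr[K\cap I=\emptyset\text{ and }A(D_K)=x],\qquad q_{D,r}(x)=\min_{|I|\le r}\nu_{D,I}(x).$$
Given $r$, the algorithm releases $x$ with probability $q_{D,r}(x)$. It releases $\bot$ with probability $b_{D,r}=1-q_{D,r}(\mathcal X)$.

**Privacy.** Let $D$ and $D'$ differ at index $i$, and let $I$ attain the minimum in $q_{D',r}(x)$. A subsample that avoids $i$ is the same in both datasets. Hence
$$q_{D,r+1}(x)\le\nu_{D,I\cup\{i\}}(x)=\nu_{D',I\cup\{i\}}(x)\le\nu_{D',I}(x)=q_{D',r}(x).\tag{1}$$
Consecutive values of $\pi$ differ by a factor $e^\varepsilon$, and $\pi(0)=\pi(R)\le e^{-\varepsilon R/2}\le\delta/2$. So for $B\subseteq\mathcal X$,
$$\Pr[A'(D)\in B]\le\pi(0)+e^\varepsilon\sum_{r=1}^R\pi(r-1)\,q_{D',r-1}(B)\le\frac\delta2+e^\varepsilon\Pr[A'(D')\in B].$$
Exchanging $D$ and $D'$ in (1) and summing over $x$ gives $b_{D,r}\le b_{D',r+1}$. Therefore
$$\Pr[A'(D)=\bot]\le\pi(R)+e^\varepsilon\sum_{r=0}^{R-1}\pi(r+1)\,b_{D',r+1}\le\frac\delta2+e^\varepsilon\Pr[A'(D')=\bot].$$
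Adding the two bounds covers the events that contain $\bot$.

**Utility.** We have $q_{D,R}\le q_{D,r}\le q_{D,0}$, and $q_{D,0}$ is the law of $A(D_K)$. This gives the first inequality. A tracer $T$ misses the sample with probability $\sum_x\nu_{D,T(D,x)}(x)$. Minimizing each term separately shows that $b_{D,R}=\operatorname{tr}(A,D)$, which gives the second. ∎

### 3.2 Privacy on Average Prevents Tracing

The next lemma is the usual soundness argument for fingerprinting [6]. It needs only an average-case hypothesis.

**Lemma 3.2.** *If $A$ is $(\varepsilon_0,\delta_0)$-private on average for $P$ and $N>n$, then*
$$\mathbb E_{D\sim P^N}\operatorname{tr}(A,D)\le\frac{e^{\varepsilon_0}nR}{N-n}+n\delta_0 .$$

*Proof.* Fix an optimal tracer $T$ and $j\in[n]$. Draw an index $K_0$ uniformly from outside $K$. Let $K^{(j)}$ be $K$ with $K_j$ replaced by $K_0$.

Condition on $K_0,\dots,K_n$ and on the records at all other indices. Then $Z=D_K$ and $Z'=D_{K_0}$ are distributed as in Definition 2.1. Whether $K_j\in T(D,x)$ is determined by $(Z,Z',x)$. Applying the definition and averaging over the conditioning gives
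$$\Pr[K_j\in T(D,A(D_K))]\le e^{\varepsilon_0}\Pr[K_j\in T(D,A(D_{K^{(j)}}))]+\delta_0 .$$
Given $D$, $K^{(j)}$ and $A(D_{K^{(j)}})$, the index $K_j$ is uniform among $N-n$ indices. So the probability on the right is at most $R/(N-n)$. A union bound over $j$ finishes the proof. ∎

*Proof of Theorem 1.1.* Take $A'=\mathrm{Wrap}(A)$. If $D\sim P^N$, then $D_K\sim P^n$. By Lemma 3.1, each $x\in\mathcal X$ is at most as likely under $A'(P^N)$ as under $A(P^n)$. The total variation distance therefore equals the probability of $\bot$. By Lemmas 3.1 and 3.2, this is at most $\gamma+n\delta_0$. ∎

Suppose $\gamma+n\delta_0\le1/2$. We can then run $A'$ on $\ell$ disjoint samples and return the first output other than $\bot$. Privacy is unchanged, and $\bot$ has probability at most $2^{-\ell}$. Every event in $\mathcal X$ is at most twice as likely as under $A(P^n)$. So high-probability guarantees transfer as well.

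### 3.3 Tracing Attacks Are Complete

An *attack* is a distribution over pairs $(P,T)$, where $P$ belongs to the task and $T$ is a tracer. For $D\sim P^N$ and $X=A(D_K)$, let
$$\Phi(A;P,T)=\Pr\big[X\notin G(P)\ \text{ or }\ T(D,X)\cap K\ne\emptyset\big].$$

*Proof of Theorem 1.2.* Fix any algorithm $A$ on $n$ records. Since $\mathrm{Wrap}(A)$ is $(\varepsilon,\delta)$-DP, it succeeds with probability less than $1-\beta$ on some $P$. Let $T(D,x)$ be the set that attains $q_{D,R}(x)$. Then
$$1-\Phi(A;P,T)=\mathbb E_D\,q_{D,R}(G(P))\le\Pr[\mathrm{Wrap}(A)(D)\in G(P)]<1-\beta .$$
So every $A$ has some pair $(P,T)$ with $\Phi(A;P,T)>\beta$.

The algorithms on $n$ records form a compact polytope of stochastic matrices, and $\Phi$ is affine in $A$. The open sets $\{A:\Phi(A;P,T)>\beta\}$ cover this polytope, so finitely many of them cover it. The minimax theorem gives a distribution over these finitely many pairs with $\mathbb E\,\Phi(A;P,T)>\beta$ for all $A$. This is the attack.

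Now let $n\le\beta N/(12R)$, so that $enR/(N-n)\le\beta/4$. If $A$ is $(1,\frac\beta{4n})$-DP, then by Lemma 3.2 it is traced with probability at most $\beta/2$. Its output is therefore wrong with probability more than $\beta/2$. ∎

## 4 Finding a Minimum-Weight Solution

We identify each $x\in\mathcal F$ with its indicator vector, and note that $|\mathcal F|\le(m+1)^k$. We write $S$ for the sum of the $n$ records given to $A$. By Lemma 3.1, it is enough to find an accurate algorithm that is hard to trace on data from the model.

### 4.1 Subgaussian Records

Here we use the exponential mechanism [16] at temperature about $\sqrt k$ instead of $k$.

**Lemma 4.1.** *Let $a=\sqrt{20k\ln(40n)}$, and let $A$ output $x$ with probability proportional to $e^{-\langle S,x\rangle/a}$. Then $A$ is $(1,\frac1{40n})$-private on average for every subgaussian $P$. For every $S$,*
$$\mathbb E\langle S,X\rangle\le\min_x\langle S,x\rangle+ak\ln(m+1).$$

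*Proof.* The output law minimizes $\mathbb E_\mu\langle S,X\rangle-aH(\mu)$, where $H$ is entropy. Comparing it with a point mass gives the second claim.

Fix all records except the $j$th. Let $\mu_z$ be the output law when that record equals $z$. Then
$$\mu_z(x)=\frac{\mu_w(x)}{h_x(z)},\qquad h_x(z)=\sum_y\mu_w(y)\,e^{\langle z-w,\,x-y\rangle/a}.$$
For $c\ge1$ or $c<0$, Jensen's inequality and $\|x-y\|_2^2\le2k$ give $\mathbb E\,h_x(z)^c\le e^{c^2k/a^2}$.

Put $p=2\ln(40n)$, so that $a^2=10pk$. For independent $z,z'\sim P$ and $X\sim\mu_z$,
$$\mathbb E\left(\frac{\mu_z(X)}{\mu_{z'}(X)}\right)^{p}=\sum_x\mu_w(x)\,\mathbb E\big[h_x(z)^{-p-1}\big]\,\mathbb E\big[h_x(z')^{p}\big]\le e^{5p^2k/a^2}=e^{p/2}.$$
By Markov's inequality, the ratio exceeds $e$ with probability at most $e^{-p/2}=\frac1{40n}$. Splitting any event according to whether this happens gives Definition 2.1. ∎

### 4.2 Correlated Gaussian Records

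With strong correlations, a typical record can change the weight of a solution by order $k$, and the last argument fails. We use a different mechanism and bound its traceability directly.

For a distribution $\mu$ on $\mathcal F$, define a distribution $p_\mu$ on $\{0,\dots,m\}$ as follows. Set $p_\mu(i)=\Pr_\mu[i\in X]/k$ for $i\ge1$, and put the remaining mass on $0$. For $a>0$, let
$$\mu_S=\operatorname*{arg\,min}_\mu\ \Big\{\mathbb E_\mu\langle S,X\rangle-aH(\mu)-ak\,H(p_\mu)\Big\}.\tag{2}$$
The last term is an entropy of the marginals, as used in online learning [14]. Adding a strongly convex term to the exponential mechanism also appears in private convex optimization [10].

**Lemma 4.2.** *For all $S,S'$, we have $\mathrm{KL}(\mu_S\|\mu_{S'})\le k\|S-S'\|_\infty^2/(4a^2)$. For $X\sim\mu_S$,*
$$\mathbb E\langle S,X\rangle\le\min_x\langle S,x\rangle+2ak\ln(m+1).$$

*Proof.* The second claim follows by comparing with a point mass.

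The objective is strictly convex, and the term $-aH(\mu)$ forces its minimizer to have full support. Write $\mu,\mu'$ for the two minimizers and $p,p'$ for $p_\mu,p_{\mu'}$. Let $J$ be the symmetrized KL divergence, and set $S_0=S'_0=0$. Subtract the two first-order conditions and take the inner product with $\mu-\mu'$. This gives
$$aJ(\mu,\mu')+ak\,J(p,p')=k\langle S'-S,\,p-p'\rangle .$$
Let $d=\|p-p'\|_1$. Pinsker's inequality gives $J(p,p')\ge d^2$. Hence
$$aJ(\mu,\mu')\le k\|S-S'\|_\infty d-akd^2\le k\|S-S'\|_\infty^2/(4a).\qquad∎$$

A KL bound alone does not permit a union bound over $n$ records. For Gaussian data, concentration of measure supplies what is missing.

**Lemma 4.3.** *Let $P$ be Gaussian, and let $A$ output $X\sim\mu_S$ for any family of laws that depends only on the sum $S$. Let $1\le t\le n/2$ be an integer, and suppose $b=\lfloor(N-n)/(t+1)\rfloor\ge1$. Let $S'$ be the sum after $t+1$ records are redrawn, and put $\kappa=\mathbb E\,\mathrm{KL}(\mu_S\|\mu_{S'})$. Then*
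$$\mathbb E_{D\sim P^N}\operatorname{tr}(A,D)\le\frac{8e\,nR}{N-n}+4e\kappa+n\big(e^{-t/32}+e^{-b/32}\big).$$

*Proof.* Let $\Sigma$ be the covariance of $P$, and write $Z=D_K$. Fix disjoint sets $H,H'\subseteq[n]$ of size $t$. Put $H_j=H$ if $j\notin H$, and $H_j=H'$ otherwise.

Call a vector $s$ *good* if $\mu_s(X)\ge\mu_S(X)/e$. Let $F_j$ be the probability, given $(Z,X)$, that redrawing the records in $H_j\cup\{j\}$ produces a good sum. Let $\bar F_j=\mathbb E[F_j\mid S,Z_{H_j},X]$. By exchangeability, $\bar F_j$ depends on $j$ only through $H_j$.

**Most redraws are good.** Let $\ell=\ln(\mu_S(X)/\mu_{S'}(X))$. The quantity $\ell+e^{-\ell}-1$ is nonnegative, has mean at most $\kappa$, and is at least $1/e$ when $\ell\ge1$. Hence $\mathbb E[1-\bar F_j]=\Pr[\ell>1]\le e\kappa$. There are only two choices of $H_j$. So by Markov's inequality, all $\bar F_j$ are at least $1/2$, except with probability $4e\kappa$.

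**This holds for every record.** Condition on $(S,Z_{H_j},X)$. Since the law of $X$ depends only on $S$, we can write $Z_j=\bar z+c\,\Sigma^{1/2}g$. Here $\bar z$ is fixed, $c\le1$, and $g$ is a standard Gaussian vector. The redrawn sum equals a fixed vector plus
$$\sqrt{t+1}\;\Sigma^{1/2}\big(g'-cg/\sqrt{t+1}\big),$$
where $g'$ is an independent standard Gaussian vector.

Shifting $g'$ by a vector $u$ changes the probability of any event by at most $\|u\|_2$. So $F_j$ is a $t^{-1/2}$-Lipschitz function of $g$. Gaussian concentration gives $\Pr[F_j<\bar F_j-1/4]\le e^{-t/32}$.

**The population contains good redraws.** Choose $b$ disjoint random groups of $t+1$ indices outside $K$. Let $S_{j,i}$ be the sum after the records in $H_j\cup\{j\}$ are replaced by group $i$. The records in the groups are i.i.d. and independent of $(Z,X)$. If $F_j\ge1/4$, then by Hoeffding's inequality at least $b/8$ of the sums $S_{j,i}$ are good, except with probability $e^{-b/32}$.

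Combining the three steps, except with probability $4e\kappa+n(e^{-t/32}+e^{-b/32})$,
$$\mu_S(X)\le\frac{8e}b\sum_{i=1}^b\mu_{S_{j,i}}(X)\qquad\text{for all }j.\tag{3}$$
For any tracer $T$ and any $j$, it follows that
$$\Pr[(3)\text{ holds and }K_j\in T(D,X)]\le\frac{8e}b\sum_{i=1}^b\mathbb E\sum_x\mu_{S_{j,i}}(x)\,\mathbf 1[K_j\in T(D,x)].$$
Given $D$ and the $n$ indices that form $S_{j,i}$, the index $K_j$ is uniform among the other $N-n$ indices. So the right side is at most $8eR/(N-n)$. Summing over $j$ proves the lemma. ∎

### 4.3 The Full Algorithm

*Proof of Theorem 1.3.* Let $n=\lfloor N/(2000R)\rfloor$, so that $nR/(N-n)\le1/1999$. In model (a), let $A$ be the algorithm of Lemma 4.1. In model (b), let $A$ sample from (2) with
$$t=\lceil32\ln(100n)\rceil,\qquad a=C'\sqrt{kt\ln(2m)},$$
where $C'$ is a large constant. We run $\mathrm{Wrap}(A)$.

**Privacy.** Lemma 3.1 applies to all inputs.

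**Failure probability.** In model (a), Lemmas 3.1, 3.2 and 4.1 bound the probability of $\bot$ by $e/1999+1/40\le1/20$.

In model (b), the coordinates of $S-S'$ are centered Gaussians with variance at most $2(t+1)$. Hence $\mathbb E\|S-S'\|_\infty^2=O(t\log(2m))$, and Lemma 4.2 gives $\kappa\le1/1000$ for large $C'$. For large $C$ we have $t\le n/2$ and $b\ge t$. Lemmas 3.1 and 4.3 then bound the probability of $\bot$ by
$$\frac{8e}{1999}+\frac{4e}{1000}+\frac2{100}\le\frac1{20}.$$

**Utility.** The output $X$ of $A$ satisfies
$$w(X)-\min_xw(x)\le\frac{\langle S,X\rangle-\min_x\langle S,x\rangle}n+2k\,\|S/n-w\|_\infty .$$
In both models, the right side has mean at most
$$\frac{2ak\ln(m+1)}n+2k\sqrt{\frac{2\ln(2m)}n}=\tilde O\!\left(\frac{k^{3/2}R}N+k\sqrt{\frac RN}\right).$$
It exceeds $20$ times this bound with probability at most $1/20$. By Lemma 3.1, wrapping does not increase the probability of any solution. The total failure probability is therefore at most $1/10$. ∎

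## 5 Conclusion and Open Problems

Three requirements lead to the same sample complexity, up to a factor $O(\log(1/\delta)/\varepsilon)$: resisting tracing, being private on average with $\delta_0$ a small multiple of $1/n$, and being $(\varepsilon,\delta)$-differentially private. For two natural data models, this extends the $k^{3/2}$ error of private spanning trees to every combinatorial problem.

Two questions remain. First, does Theorem 1.3 hold for every distribution on $[-1,1]^m$? By Lemma 3.1, it would be enough to defeat a tracer with constant probability. Second, can the transformation be made efficient when the output probabilities of $A$ are easy to compute?

## A Appendix

### A.1 Optimality of Theorem 1.1

Consider the following task. There are unknown values $a_1,\dots,a_t\in[U]$, and a record is $a_J$ for a uniform $J\in[t]$. The goal is to output one of the values $a_j$. Part (ii) below adapts the standard lower bound for histograms [5].

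**Proposition A.1.**

1. *For every $\eta\in(0,1)$, some $(1,\eta/n)$-DP algorithm on $n=O_\eta(t)$ records succeeds with probability at least $4/5$.*
2. *If $\delta\le(\varepsilon/(10t))^4$ and $U\ge1/\delta$, every $(\varepsilon,\delta)$-DP algorithm that succeeds with probability at least $1/2$ needs $N\ge t\ln(1/\delta)/(30\varepsilon)$ records.*

*Proof.* (i) Let $h(c)=\min\{c,\eta(2^c-1)\}$. Choose an integer $c_0\ge1$ such that $h(c)=c$ for all $c\ge c_0$. Then
$$h(c+1)\le2h(c)+\eta\qquad\text{and}\qquad0\le h(c+1)-h(c)\le c_0 .$$
Take $n=10c_0t$. Output each value that occurs $c$ times with probability $0.9\,h(c)/n$, and fail with the remaining probability.

Changing one record raises at most one count, by one. So a set of values with probability $p$ afterwards has probability at most $2p+\eta/n$. The failure probability is at least $0.1$ and changes by at most $c_0/n\le0.1$, so it at most doubles. The algorithm is therefore $(\ln2,\eta/n)$-DP.

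Values that occur fewer than $c_0$ times account for at most $n/10$ records. So the success probability is at least $0.81$.

(ii) Draw the $a_j$ independently and uniformly from $[U]$. Let $r=\lceil\ln(1/\delta)/(4\varepsilon)\rceil$, and suppose $N\le tr/e^2$. The probability that some index $j$ is drawn at least $r$ times is at most
$$t\left(\frac{eN}{tr}\right)^r\le te^{-r}\le t\delta^{1/4}\le\frac1{10}.$$

Condition on draws in which every index occurs fewer than $r$ times. If we replace the records with index $j$ by a fixed value, the algorithm outputs $a_j$ with probability at most $1/U$. By group privacy, on the true data it outputs $a_j$ with probability at most
$$e^{(r-1)\varepsilon}\big(1/U+(r-1)\delta\big)\le r\delta^{3/4}\le\delta^{1/2}/\varepsilon .$$
The last step uses $r\le\delta^{-1/4}/\varepsilon$. Summing over $j$ gives at most $1/100$. The success probability is thus at most $0.11$, a contradiction. Hence $N>tr/e^2\ge t\ln(1/\delta)/(30\varepsilon)$. ∎

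Apply Theorem 1.1 to part (i) with $\eta=\gamma=1/10$. The result succeeds with probability at least $3/5$, so by part (ii) the overhead in the theorem is optimal up to a constant factor.

Finally, outputting a uniformly random record is $(0,1/n)$-DP and solves the task for all $n$ and $t$. Since $t$ is arbitrary, part (ii) rules out every such transformation for $\delta_0=1/n$.

### A.2 The Factor $\sqrt k$ Is Necessary

This is the standard fingerprinting argument [7], applied to spanning trees.

**Proposition A.2.** *Let $\mathcal F$ be the spanning trees of a path with $k$ doubled edges, and let $\delta\le1/\sqrt k$. In either model, a $(1,\delta)$-DP algorithm that has error at most $k/10$ with probability at least $9/10$ needs $N\ge\sqrt k/10$ records.*

*Proof.* Draw $\theta\sim\mathcal N(0,I_k)$, and then draw $s_1,\dots,s_N\sim\mathcal N(\theta,I_k)$ independently. Record $i$ gives the $j$th pair of edges the weights $-s_{ij}$ and $0$. For each $\theta$, this distribution belongs to both models.

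Encode the output as $X\in\{0,1\}^k$, where $X_j=1$ if the first edge of pair $j$ is chosen. Treat failure as $X=0$. The tree has weight $-\langle\theta,X\rangle$, and the error is always at most $\|\theta\|_1$. Accuracy gives
$$\mathbb E\langle\theta,X\rangle\ge\frac k{\sqrt{2\pi}}-\frac k{10}-\frac1{10}\,\mathbb E\|\theta\|_1\ge\frac k5 .$$
Gaussian integration by parts gives $\mathbb E\langle\theta,X\rangle=\sum_i\mathbb E\langle s_i-\theta,X\rangle$.

Let $X'$ be the output after $s_i$ is redrawn. Given $\theta$, it is independent of $s_i$. By privacy,
$$\mathbb E\langle s_i-\theta,X\rangle_+\le e\,\mathbb E\langle s_i-\theta,X'\rangle_++\delta\,\mathbb E\|s_i-\theta\|_1\le e\sqrt{\frac k{2\pi}}+\delta k\sqrt{\frac2\pi}\le2\sqrt k .$$
Hence $k/5\le2N\sqrt k$. ∎
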